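# Private Synthesis from Unknown Bayesian Networks of Logarithmic Depth, in Polynomial Time and at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Private synthesizers built on Bayesian networks first choose a network and then perturb its marginals. The accuracy theory of Li, Wang and Cheng (2023) takes the network as given, and finding one is NP-hard in general. We show that, for a large class of networks, it need not be found. We consider networks on $d$ bits with bounded in- and out-degree and conditional probabilities bounded away from zero. The graph and the variable order are unknown, and faithfulness is not assumed. For depth $O(\log d)$, we give a polynomial-time $(\epsilon,\delta)$-differentially private synthesizer that reads only marginals of constant order. Once the sample size $n$ exceeds a fixed polynomial, its total variation error is $\widetilde O(\sqrt{d/n}+d/(\epsilon n))$, which is optimal up to logarithms. For every bounded-degree skeleton and almost every variable order, no minimum sample size is needed. The main tool is a bound on the mixing time of Gibbs sampling in terms of the pebbling cost of the network. It also gives running time $2^{o(d)}$ at any depth.

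## 1 Introduction

Differentially private (DP) synthetic data lets analysts work with artificial records in place of sensitive ones. Many successful synthesizers are marginal-based: they measure low-dimensional tables with noise, fit a graphical model, and sample from it (Zhang et al., 2017; McKenna et al., 2019). Bayesian networks suit this purpose because they have few parameters and are easy to sample.

Li, Wang and Cheng (2023) studied the accuracy of one such method, PrivBayes. For a given sparse network they bound the total variation (TV) error due to privacy by $\widetilde O(d^2/(\epsilon n))$, and they ask how to remove a factor of $d$. In practice, however, the network is not given. The underlying question is whether sparsity can be exploited when it is unknown:

> Given records from an unknown sparse Bayesian network, can a private algorithm generate accurate new records in polynomial time?

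The question is difficult even without privacy. About $d$ records suffice statistically, but the known algorithms achieving this take exponential time (Canonne et al., 2017, 2026). Efficient methods require a tree-like graph, prior knowledge of the structure, or a condition such as faithfulness that reveals the directions of the edges.

**Our contributions.** We answer the question for networks of bounded degree and logarithmic depth whose conditional probabilities are bounded away from zero.

First, we prove that Gibbs sampling mixes in polynomial time on every such network (Theorem 4.3). The interactions may have any constant strength, and the treewidth may be linear in $d$. The sampler uses no edge directions, which enter only the proof.

Second, we give a private marginal-based algorithm that learns such a sampler in polynomial time at the minimax rate, up to logarithms (Theorem 4.1). To our knowledge, no polynomial-time method for learning a sampler for this class was known, private or not.

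Third, we cover further graphs (Corollary 4.2). The polynomial-time guarantee holds for almost every ordering of every bounded-degree skeleton, with worst-case tables. At arbitrary depth the running time is subexponential. We do not obtain polynomial time at arbitrary depth; Section 7 lists this and the other limits of the result.

### 1.1 Related Works and Comparisons

Finding a network with few parameters is NP-hard (Chickering et al., 2004), even when one is promised to exist (Bhattacharyya et al., 2024a). Polynomial-time distribution learners are known for trees (Chow and Liu, 1968) and bounded treewidth (Narasimhan and Bilmes, 2004). They are also known for polytrees and chordal graphs with a given skeleton (Choo et al., 2023; Bhattacharyya et al., 2024b). With bounded in-degree, all these classes have bounded treewidth. Ours contains expanders already at depth one.

The closest work is that of Abbeel, Koller and Ng (2006). Under assumptions like ours, they learn an undirected factor graph in polynomial time. This gives an unnormalized density but no way to draw records. Our first two steps follow their method and the neighborhood test of Bresler, Mossel and Sly (2008). Zhang et al. (2020) learn undirected models privately, also without providing a sampler. Our third step is a private Frank–Wolfe method (Talwar et al., 2015) for $\ell_1$-constrained maximum likelihood (Dudík et al., 2004), in the style of MWEM (Hardt et al., 2012). We modify it so that every intermediate model can be sampled.

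Some restriction on the problem is necessary, since private synthetic data is cryptographically hard to produce from worst-case inputs (Ullman and Vadhan, 2011). Ghazi et al. (2026) study its fixed-parameter tractability.

Our mixing proof uses canonical paths (Jerrum and Sinclair, 1989). For undirected models this method gives bounds exponential in the cutwidth (Berger et al., 2005), which is $\Omega(d)$ on expanders. We replace cutwidth by the pebbling cost of Hopcroft, Paul and Valiant (1977). A related pebble game appears in the study of the East model (Chung et al., 2001).

## 2 Differential Privacy

A dataset $D$ consists of $n$ records in $\{\pm1\}^d$, and $P_D$ is its empirical distribution.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in S]\le e^{\epsilon}\Pr[\mathcal A(D')\in S]+\delta$$
for every event $S$ and all datasets $D,D'$ that differ in one record.

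We use three standard facts (Dwork and Roth, 2014), with $0<\epsilon\le1$ and $0\le\delta\le1/2$.

- *Laplace mechanism.* Adding independent $\mathrm{Lap}(2/(n\epsilon_0))$ noise to the cells of one marginal table is $(\epsilon_0,0)$-DP.
- *Exponential mechanism.* Given $J$ candidates with scores of sensitivity $a$, there is an $(\epsilon_0,0)$-DP selection whose score is within $(2a/\epsilon_0)\ln(J/\beta')$ of the best with probability $1-\beta'$.
- *Composition.* An adaptive sequence of $m$ such mechanisms is $(\epsilon,\delta)$-DP when
$$\epsilon_0=\frac{\epsilon}{m}\quad(\delta=0),\qquad\qquad \epsilon_0=\frac{\epsilon}{2\sqrt{2m\ln(1/\delta)}}\quad(\delta>0).\tag{1}$$

Running times count real arithmetic operations and draws of noise at unit cost.

## 3 Marginal-based Data Synthesis without a Network

### 3.1 Bayesian Networks and Pebbling

The records are independent draws from $P(x)=\prod_v P(x_v\mid x_{\mathrm{pa}(v)})$, where $\mathrm{pa}(v)$ is the set of parents of $v$ in an unknown directed acyclic graph. We fix constants $k\ge1$ and $0<\eta\le1/2$.

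**Assumption 3.1** (Sparsity). Every node has at most $k$ parents and at most $k$ children.

**Assumption 3.2** (Positivity). Every conditional probability $P(x_v\mid x_{\mathrm{pa}(v)})$ is at least $\eta$.

Edges may be arbitrarily weak, and the effects of different paths may cancel.

Put $r=k^2+k+1$ and assume $d\ge2r$. The *Markov blanket* of a node consists of its parents, its children and their other parents, so it has at most $r-1$ elements. The *depth* is the number of edges in a longest directed path. We count a node among its own ancestors and descendants, and write $K$ for the largest number of ancestors or descendants of a node.

**Definition 3.3** (Pebbling). A *schedule* for $v$ is a sequence of sets $B_0=\{v\},B_1,\dots,B_\ell=\emptyset$. Each step does nothing, adds one node, or removes one node all of whose children are in the current set. The graph is *$(s,\ell)$-pebblable* if every node has a schedule of length at most $\ell$ whose sets have size at most $s$. We then write
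$$\Lambda=\ell^2(2/\eta)^s .$$

Read backwards, a schedule is a play of the classical black pebble game on the reversed graph.

**Notation.** Let $\chi_A(x)=\prod_{v\in A}x_v$. For a polynomial $G=\sum_{A\ne\emptyset}G_A\chi_A$, define
$$\|G\|_1=\sum_A|G_A|,\qquad \mathrm{load}(G)=\max_v\sum_{A\ni v}|G_A| .$$
Thus $\|G\|_\infty\le\|G\|_1\le d\,\mathrm{load}(G)$. For a distribution $\mu$ and a function $g$, let $\mu^g$ be the distribution proportional to $\mu e^g$. One step of the *Gibbs sampler* redraws a uniformly chosen coordinate from its conditional law given the others.

### 3.2 The Algorithm

The algorithm receives $k$, $\eta$, an upper bound $\Lambda$, a failure probability $\beta\le1/2$, and a cap $M$ specified in Theorem 4.1. Set $T=\lceil d\ln d\rceil$ and $m=2d+T$, and take $\epsilon_0$ from (1). Let
$$L=\ln\frac d\beta,\qquad \tau=C_0\Big(\sqrt{\frac Ln}+\frac{L}{n\epsilon_0}\Big),\qquad \rho=C_1\tau,$$
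$$N=\Big\lceil \frac{8d^2\Lambda}{\eta^{k+1}}\Big(d\ln\frac2\eta+\ln 4n\Big)\Big\rceil .$$
The constants $C_0,C_1\ge1$ depend only on $k$ and $\eta$ and are fixed in Appendix B.

**Step 1: Marginal selection.** For a node $v$ and a set $S\not\ni v$ of size $r-1$, define
$$\mathrm{dep}_\mu(v,S)=\max_{S',\,y}\big|\mu(x_v=1,x_{S'}=y)\,\mu(x_S=y_S)-\mu(x_{S'}=y)\,\mu(x_v=1,x_S=y_S)\big| .$$
The maximum is over $S\subseteq S'\subseteq[d]\setminus\{v\}$ with $|S'|\le2r-2$ and over $y\in\{\pm1\}^{S'}$. For each $v$, use the exponential mechanism to choose $S_v$ approximately minimizing $\mathrm{dep}_{P_D}(v,\cdot)$.

**Step 2: Noise addition and post-processing.** Release the table of $(x_v,x_{S_v})$ by the Laplace mechanism, and raise any cell below $\eta^r$ to $\eta^r$. Call the result $\widetilde P_v$, and let
$$\widehat h_v(y)=\tfrac12\ln\big(\widetilde P_v(1,y)/\widetilde P_v(-1,y)\big).$$
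Define a polynomial $\widehat H$ as follows. If $A\setminus\{u\}\subseteq S_u$ for every $u\in A$, let $\widehat H_A$ be the coefficient of $\chi_{A\setminus\{v\}}$ in $\widehat h_v$, where $v=\min A$. Otherwise let $\widehat H_A=0$.

**Step 3: Correction.** Let $W_0=0$, and write $Q_t\propto\exp(\widehat H+W_t)$. For $t=1,\dots,T$:

1. Draw $n$ independent records, each by running the Gibbs sampler for $Q_{t-1}$ for $N$ steps from the all-ones record. Let $q_A$ be their average of $\chi_A$.
2. Call a node *retired* if it belongs to $M$ of the sets selected in earlier rounds. The candidates are the pairs $(A,\sigma)$ with $1\le|A|\le r$, no retired node in $A$, and $\sigma=\pm1$. The score of $(A,\sigma)$ is $\sigma(\mathbb E_{P_D}\chi_A-q_A)$. Include a null candidate of score zero, and select by the exponential mechanism.
3. Set $W_t=(1-1/d)W_{t-1}+\rho\sigma\chi_A$, omitting the last term for the null candidate.

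**Step 4: Generating synthetic data.** Each synthetic record is the result of an independent $N$-step run of the Gibbs sampler for $Q_T$. We denote its law by $\widehat P$.

## 4 Accuracy and Running Time

### 4.1 Statistical Distances

Define
$$\Delta=\sqrt{\frac{dL}{n}}+\frac{dL\sqrt{\ln d\,\ln(1/\delta)}}{\epsilon n}\quad(\delta>0),\qquad \Delta=\sqrt{\frac{dL}{n}}+\frac{d^{3/2}L\ln d}{\epsilon n}\quad(\delta=0).$$

**Theorem 4.1.** *The algorithm is $(\epsilon,\delta)$-DP on all datasets. It runs in time $\Lambda\cdot\mathrm{poly}(n,d)$ and produces each synthetic record within the same bound.*

*There is a constant $C=C(k,\eta)$ with the following property. If $P$ satisfies Assumptions 3.1 and 3.2 and its graph is $(s,\ell)$-pebblable, then*
$$\mathrm{TV}(\widehat P,P)\le C\Delta$$
*with probability at least $1-\beta$, in each of two cases:*

1. *$\Delta\le 1/(C\sqrt d)$, and the cap is $M=\infty$;*
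2. *$K\le d^{1/10}$, $n$ is arbitrary, and the cap is $M=\lceil d^{1/4}\rceil$.*

*Proof.* Section 6 gives an outline and Appendix B the details. ∎

**Corollary 4.2.** *Suppose Assumptions 3.1 and 3.2 hold.*

- **(a)** *At depth $O(\log d)$ the running time is polynomial. At depth at most $\ln d/(10\ln(k+1))$, case 2 of Theorem 4.1 applies.*
- **(b)** *Fix any undirected graph of maximum degree $k$, with $d$ sufficiently large. Orient it according to an ordering of its nodes. For all but a $1/d$ fraction of the orderings, and for every choice of tables, the running time is polynomial and case 2 applies.*
- **(c)** *The running time is polynomial for skeletons of bounded treewidth, and $2^{O(\sqrt d)}\mathrm{poly}(n)$ for planar skeletons.*
- **(d)** *For every graph, the running time is $2^{O(d\log\log d/\log d)}\mathrm{poly}(n)$.*

*Proof.* See Appendix C. ∎

**Discussion.** For $\delta>0$, case 1 requires $n\ge\widetilde O(d^2+d^{3/2}/\epsilon)$. In case 2, error $\alpha$ is reached with
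$$n=\widetilde O\Big(\frac d{\alpha^2}+\frac d{\epsilon\alpha}\Big)$$
records. Up to logarithms, this is the cost of privately learning $d$ independent bits.

For $\delta=0$, case 1 requires $n\ge\widetilde O(d^2/\epsilon)$. This is also where the bound of Li et al. (2023) becomes informative, and our privacy term is smaller than theirs by about $\sqrt d$. The settings differ in two ways. They know the graph, and they measure error against an empirical distribution that is assumed to factorize.

The next theorem supplies the running time. Its case $G=0$ concerns Bayesian networks alone.

**Theorem 4.3.** *Let $P$ satisfy Assumptions 3.1 and 3.2, with an $(s,\ell)$-pebblable graph. Let $G$ have degree at most $r$ and satisfy*
$$\text{(a)}\ \ \|G\|_1\le\frac14\qquad\text{or}\qquad\text{(b)}\ \ \mathrm{load}(G)\le\frac1{4rK^2}.$$
*Then the Gibbs sampler for $P^G$ has spectral gap at least $\eta^{k+1}/(8d^2\Lambda)$. After $N$ steps from any state, its law is within $1/(4n)$ of $P^G$ in TV distance.*

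*Proof.* See Appendix A. ∎

### 4.2 Utility Errors

Consider any class of predictors $\theta$ and any loss with values in $[0,1]$. Let $\mathrm{Risk}(\theta,\mu)$ be the expected loss under $\mu$. Let $\theta_{\rm syn}$ minimize the empirical risk on a synthetic dataset $\widehat D$.

**Corollary 4.4.** *On the event of Theorem 4.1,*
$$\mathrm{Risk}(\theta_{\rm syn},P)-\inf_\theta\mathrm{Risk}(\theta,P)\le2C\Delta+2\sup_\theta\big|\mathrm{Risk}(\theta,\widehat P)-\mathrm{Risk}(\theta,P_{\widehat D})\big| .$$

*Proof.* For every $\theta$, the risks under $P$ and $P_{\widehat D}$ differ by at most $C\Delta$ plus the supremum. Apply this to $\theta_{\rm syn}$ and to any competitor. ∎

The last term is the sampling error of the synthetic dataset. Enlarging that dataset costs no privacy.

## 5 Lower Bound

Optimality follows from a known bound for independent bits.

**Theorem 5.1** (Kamath et al., 2019, Section 6; the first term is the classical non-private bound). *There is $c>0$ such that the following holds for $\alpha\le c$, $\epsilon\le1$ and $\delta\le c/n$. Suppose an $(\epsilon,\delta)$-DP algorithm learns every product distribution on $\{\pm1\}^d$ with means in $[-1/3,1/3]$ to TV error $\alpha$ with probability $9/10$. Then*
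$$n\ge c\Big(\frac d{\alpha^2}+\frac d{\epsilon\alpha\log(d/\alpha)}\Big).$$

**Discussion and comparison.** These distributions are networks of depth zero with $\eta=1/3$. So for $\eta\le1/3$ and inverse-polynomial $\delta\le c/n$, Theorem 4.1 is minimax optimal up to logarithms. Neither knowledge of the graph nor unlimited computation would improve its rate by more than logarithmic factors.

## 6 Proof Sketch for the Technical Results

### 6.1 Proof Sketch for Theorem 4.3

Write each variable as a function of its parents and an independent noise variable. The chain that redraws one noise variable and recomputes all descendants mixes quickly. Running it would require the graph, so we show that single-coordinate updates can imitate it.

Think of a schedule as a list of nodes held at possibly outdated values. A node can be brought up to date when all its children are held, and doing so changes only that coordinate. A configuration with at most $s$ held nodes violates at most $s$ of the defining equations. Its law is therefore at most $(2/\eta)^s$ times the stationary law, however many coordinates have changed. This bounds the congestion of the path.

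The perturbation $G$ makes the noise variables only weakly dependent, so the argument extends to $P^G$.

### 6.2 Proof Sketch for Theorem 4.1

Steps 1 and 2 recover $\ln P$ up to an error of load $\rho$. These local errors may add coherently, so at this point we know only that the KL divergence is $O(d^2\rho^2)$. Step 3 reduces it to $O(d\rho^2)$ with $O(d\log d)$ private selections.

Every model visited in Step 3 must satisfy the hypothesis of Theorem 4.3. In case 1, the whole perturbation is small. In case 2, retiring nodes keeps its load small. Only $\widetilde O(d^{3/4})$ nodes retire, and the error left on them fits within the same bound.

## 7 Discussions and Future Topics

For shallow sparse networks, private synthesis at the optimal rate requires no search for edge directions. Four questions remain.

- Is there a polynomial-time algorithm at arbitrary depth under Assumptions 3.1 and 3.2? We prove only a subexponential bound.
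- How far can the assumptions be relaxed? Our proofs use both positivity and the bound on children, which Li et al. (2023) do not need when the network is known.
- Can the minimum sample size in case 1 be removed?
- Can the remaining factor $\sqrt d$ under pure privacy be removed in polynomial time?

## A Proof of Theorem 4.3

For a distribution $\mu$ and a bounded function $g$, Taylor's formula applied to $t\mapsto\ln\mathbb E_\mu e^{tg}$ gives
$$\mathrm{KL}(\mu\|\mu^g)=\int_0^1(1-t)\operatorname{Var}_{\mu^{tg}}(g)\,dt\le\tfrac12\|g\|_\infty^2 .\tag{2}$$
By Pinsker's inequality, $\mathrm{TV}(\mu,\mu^g)\le\|g\|_\infty/2$.

### A.1 The Noise Variables

Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. Define $\varphi_v(x,U_v)=1$ if $U_v\le P(x_v=1\mid x_{\mathrm{pa}(v)})$, and $\varphi_v(x,U_v)=-1$ otherwise. This function depends on $x$ only through the parents of $v$. The equations
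$$x_v=\varphi_v(x,U_v),\qquad v\in[d],\tag{3}$$
have a unique solution $\Phi(U)$, whose law is $P$.

Finitely many thresholds cut $[0,1]$ into intervals, and only the interval containing $U_v$ matters. We therefore regard $U$ as having a product law $\pi$ on a finite set.

Let $Q=P^G$ and $\nu=\pi^{G\circ\Phi}$. If $U\sim\nu$, then $\Phi(U)\sim Q$. Write $\mathrm{an}(A)$ for the set of ancestors of nodes in $A$. The function $\chi_A\circ\Phi$ depends only on $U_{\mathrm{an}(A)}$. For every polynomial $R$ of degree at most $r$, every node $v$ and every $|A|\le r$,
$$\sum_{A:\,v\in\mathrm{an}(A)}|R_A|\le K\,\mathrm{load}(R),\qquad |\mathrm{an}(A)|\le rK .\tag{4}$$

**Lemma A.1.** *Under (a) or (b), every function $F$ satisfies*
$$\operatorname{Var}_\nu F\le2\sum_v\mathbb E_\nu\operatorname{Var}_\nu(F\mid U_{-v}).$$

*Proof.* Suppose (a) holds. The Efron–Stein inequality gives the statement for $\pi$ with constant one. Each of the variances in the statement is a minimum of $\mathbb E(F-F')^2$, taken over constants or over functions of $U_{-v}$. Changing $\pi$ to $\nu$ thus costs at most the ratio of the largest to the smallest value of $\nu/\pi$. This ratio is at most $e^{1/2}<2$.

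Suppose (b) holds. Given $U_{-v}$, the law of $U_v$ is $\pi_v$ tilted by $\sum_{A:\,v\in\mathrm{an}(A)}G_A\,\chi_A\circ\Phi$. Put
$$g_{vw}=\sum_{A:\,v,w\in\mathrm{an}(A)}|G_A| .$$
Changing $U_w$ changes the tilt by at most $2g_{vw}$ in supremum norm. By (2), it changes the conditional law by at most $g_{vw}$ in TV distance. By (4),
$$\sum_v g_{vw}\le rK^2\,\mathrm{load}(G)\le\tfrac14 .$$

Couple two copies of the Gibbs sampler for $\nu$ that differ only at $w$. After one step, their expected Hamming distance is at most $1-1/d+1/(4d)\le1-1/(2d)$. By path coupling, the same contraction factor holds for all pairs of states. Such a contraction bounds every nontrivial eigenvalue (Levin and Peres, 2017, Theorems 14.6 and 13.1). The spectral gap is therefore at least $1/(2d)$, which is the stated inequality. ∎

**Lemma A.2.** *Assume (a) or (b), and fix a set $B$. Let $U\sim\nu$, and let $Y$ be any random record that satisfies (3) at every node outside $B$. Then, for all $x$,*
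$$\Pr[Y=x]\le(2/\eta)^{|B|}\,Q(x).$$

*Proof.* Under either hypothesis, the tilt in the conditional law of $U_v$ has absolute value at most $1/4$. Hence this law has density at least $e^{-1/2}>1/2$ with respect to $\pi_v$.

Fix $x$, and let $I_v$ be the event $x_v=\varphi_v(x,U_v)$. It depends only on $U_v$, and $\pi(I_v)\ge\eta$. Thus $\nu(I_v\mid U_{-v})\ge\eta/2$. Applying this once for each node of $B$ gives
$$Q(x)=\nu\Big(\bigcap_vI_v\Big)\ge(\eta/2)^{|B|}\,\nu\Big(\bigcap_{v\notin B}I_v\Big)\ge(\eta/2)^{|B|}\Pr[Y=x].\qquad∎$$

Taking $B=[d]$ and $Y$ constant shows that $\min_xQ(x)\ge(\eta/2)^d$.

### A.2 From Schedules to Paths

Let $x^{\oplus u}$ be $x$ with coordinate $u$ flipped. For a function $f$, put
$$\mathcal E(f)=\sum_u\mathbb E_{x\sim Q}\big(f(x)-f(x^{\oplus u})\big)^2 .$$

Fix $v$ and a schedule $B_0,\dots,B_\ell$ for it, padded with idle steps if necessary. Draw $U\sim\nu$. Obtain $U'$ by redrawing coordinate $v$ from its conditional law, so that $U'\sim\nu$.

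We construct records $Y_0,\dots,Y_\ell$ such that $Y_t$ satisfies (3) with noise $U'$ at every node outside $B_t$. Start with $Y_0=\Phi(U)$, which has this property because $U$ and $U'$ agree outside $v$.

- If step $t$ adds a node or is idle, set $Y_t=Y_{t-1}$.
- If step $t$ removes $u$, replace coordinate $u$ by $\varphi_u(Y_{t-1},U'_u)$. The equation at $u$ now holds. The only other equations involving $u$ are those of its children, and they lie in $B_t$.

Since $B_\ell=\emptyset$, we have $Y_\ell=\Phi(U')$.

Each step changes at most one coordinate, and that coordinate is determined by the schedule. Lemma A.2, applied to $Y_{t-1}$, gives
$$\mathbb E\big(f(Y_t)-f(Y_{t-1})\big)^2\le(2/\eta)^s\,\mathcal E(f).$$
By Cauchy–Schwarz,
$$2\,\mathbb E_\nu\operatorname{Var}_\nu(f\circ\Phi\mid U_{-v})=\mathbb E\big(f(Y_\ell)-f(Y_0)\big)^2\le\Lambda\,\mathcal E(f).$$
Summing over $v$ and using Lemma A.1, we obtain
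$$\operatorname{Var}_Qf\le d\Lambda\,\mathcal E(f).\tag{5}$$

Flipping a coordinate changes at most $k+1$ factors of $P$, and it changes $G$ by at most $1/2$. Hence $Q(x^{\oplus u})/Q(x)\ge\eta^{k+1}/2$, and every single-coordinate conditional probability of $Q$ is at least $\eta^{k+1}/4$. The Dirichlet form of the Gibbs sampler is therefore at least $\eta^{k+1}\mathcal E(f)/(8d)$. With (5), this proves the bound on the gap.

The sampler is an average of orthogonal projections, so its eigenvalues are nonnegative. Its TV distance from $Q$ after $N$ steps is at most $e^{-N\cdot\mathrm{gap}}/\min_xQ(x)$ (Levin and Peres, 2017, Theorem 12.4). By the choice of $N$, this is at most $1/(4n)$. ∎

We record one further consequence of Lemma A.1.

**Lemma A.3.** *If $R$ has degree at most $r$ and satisfies (b), then*
$$\mathrm{KL}(P\|P^R)\le rK^2\,\mathrm{load}(R)\,\|R\|_1 .$$

*Proof.* Let $a_v=\sum_{A:\,v\in\mathrm{an}(A)}|R_A|$. The conditional variance of $R\circ\Phi$ given $U_{-v}$ is at most $a_v^2$. By (4), $a_v\le K\,\mathrm{load}(R)$ and $\sum_va_v\le rK\|R\|_1$. For $t\in[0,1]$, Lemma A.1 with $G=tR$ gives
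$$\operatorname{Var}_{P^{tR}}(R)\le2rK^2\,\mathrm{load}(R)\,\|R\|_1 .$$
Now use (2). ∎

## B Proof of Theorem 4.1

### B.1 Privacy, Time and the Good Event

If the marginal cells of order at most $2r$ of two distributions differ by at most $a$, their values of $\mathrm{dep}$ differ by at most $4a$. So the scores in Step 1 have sensitivity $4/n$. In Step 3, the numbers $q_A$ and the candidate list are computed from earlier outputs and fresh randomness, and the scores have sensitivity $2/n$.

The data is accessed by $m=2d+T$ mechanisms, each $(\epsilon_0,0)$-DP. Privacy follows from (1). There are $d^{O(r)}$ scores to compute and $nNT$ Gibbs steps, which gives the running time.

By Hoeffding's inequality, the facts of Section 2 and a union bound, we can choose $C_0$ so that the following all hold with probability $1-\beta$.

- Every empirical marginal cell of order at most $2r$, and every $\mathbb E_{P_D}\chi_A$ with $|A|\le r$, is within $\tau$ of its value under $P$.
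- Every Laplace variable has absolute value at most $\tau$.
- Every selection has score within $\tau$ of the best.
- Every $q_A$ is within $\tau/2$ of its expectation given the earlier rounds.

We work on this event from now on.

### B.2 The Initial Model

Let $H$ be $\ln P$ with its constant term removed, and let $E=\widehat H-H$. Then $Q_t=P^{E+W_t}$.

**Lemma B.1.** *For a suitable $C_1=C_1(k,\eta)$, the polynomial $E$ has degree at most $r$ and $\mathrm{load}(E)\le\rho$.*

*Proof.* Revealing the variables in topological order shows that $P(x_S=y)\ge\eta^{|S|}$ for all $S$ and $y$. Also $P(x_v=1\mid x_{-v})\in[\zeta,1-\zeta]$, where $\zeta=\eta^{k+1}/2$. By averaging, the same holds when we condition on fewer variables.

If $S$ contains the Markov blanket of $v$, then $\mathrm{dep}_P(v,S)=0$. Hence
$$\mathrm{dep}_P(v,S_v)\le4\tau+\tau+4\tau=9\tau .$$
Taking $S'$ to be the union of $S_v$ and the blanket, we get for all $x$
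$$\big|P(x_v=1\mid x_{-v})-P(x_v=1\mid x_{S_v})\big|\le9\tau\eta^{-3r}.$$

The true conditional half log-odds is
$$h_v(x)=\tfrac12\ln\frac{P(x_v=1\mid x_{-v})}{P(x_v=-1\mid x_{-v})}=\sum_{A\ni v}H_A\,\chi_{A\setminus\{v\}}(x).$$
The map $p\mapsto\frac12\ln\frac p{1-p}$ is $(1/\zeta)$-Lipschitz on $[\zeta,1-\zeta]$. Each cell of $\widetilde P_v$ is within $2\tau$ of the true cell, and both are at least $\eta^r$. Therefore
$$\|\widehat h_v-h_v\|_\infty\le C'\tau,\qquad C'=9\eta^{-3r}/\zeta+2\eta^{-r}.$$
Every Fourier coefficient of $\widehat h_v-h_v$ obeys the same bound.

We claim that $|E_A|\le C'\tau$ for all $A$. This is immediate when $\widehat H_A$ is read from some $\widehat h_v$. Otherwise $\widehat H_A=0$, and $A\setminus\{u\}\not\subseteq S_u$ for some $u\in A$. The corresponding coefficient of $\widehat h_u$ is then zero, so $|H_A|\le C'\tau$.

If $E_A\neq0$ and $v\in A$, then $A\setminus\{v\}$ lies in $S_v$ or in the blanket of $v$. There are at most $2^r$ such sets, each of size at most $r$. Take $C_1=2^rC'$. ∎

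### B.3 Every Iterate Can Be Sampled

Since $m=O(d\ln d)$, we have $\sqrt d\,\rho\le C_2\Delta$ for a constant $C_2=C_2(k,\eta)$. Set $C=12rC_2$. The update rule gives $\|W_t\|_1\le d\rho$ and $\mathrm{load}(W_t)\le M\rho$.

In case 1, $\rho\le1/(12rd)$. Thus $\|E+W_t\|_1\le2d\rho\le1/4$, which is condition (a).

In case 2, we may assume $C\Delta<1$, since otherwise there is nothing to prove. Then $\rho\le1/(12r\sqrt d)$, and
$$\mathrm{load}(E+W_t)\le(M+1)\rho\le\frac{3d^{1/4}}{12r\sqrt d}\le\frac1{4rK^2},$$
which is condition (b).

So Theorem 4.3 applies to every $Q_t$. In round $t$ it follows that
$$|q_A-\mathbb E_{Q_{t-1}}\chi_A|\le\frac\tau2+\frac1{2n}\le\tau .\tag{6}$$

### B.4 Convergence

Define
$$F(W)=\mathrm{KL}(P\|P^{E+W})=\ln\mathbb E_Pe^{E+W}-\mathbb E_P(E+W).$$
This function is convex, and
$$\frac{\partial F}{\partial W_A}=\mathbb E_{P^{E+W}}\chi_A-\mathbb E_P\chi_A .$$
Its second derivative in a direction $V$ is a variance of $V$, so it is at most $\|V\|_1^2$. By (2), $F(0)\le d^2\rho^2/2$.

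Let $Z$ be the set of nodes retired by the end of Step 3. Let $R$ consist of the terms of $E$ whose sets meet $Z$, and put $W^\circ=R-E$. Then $\|W^\circ\|_1\le d\rho$. Every set in the support of $W^\circ$ avoids $Z$, so it was eligible in every round.

In case 1, $Z$ is empty and $F(W^\circ)=0$. In case 2,
$$|Z|\le rT/M\le2rd^{3/4}\ln d,\qquad\mathrm{load}(R)\le\rho,\qquad\|R\|_1\le|Z|\rho .$$
Lemma A.3 and the inequality $\ln d\le8d^{1/20}$ now give, in either case,
$$F(W^\circ)\le2r^2d^{19/20}(\ln d)\rho^2\le16r^2d\rho^2.\tag{7}$$

Let $V_t=d\rho\,\sigma\chi_A$ for the pair selected in round $t$, and let $V_t=0$ for the null candidate. Then
$$W_t=W_{t-1}+\tfrac1d(V_t-W_{t-1}),\qquad\|W_t-W_{t-1}\|_1\le2\rho .$$
By (6), each score is within $2\tau$ of $-\sigma\,\partial F/\partial W_A$ evaluated at $W_{t-1}$. The selected candidate therefore maximizes this quantity up to $5\tau$. Since $W^\circ$ is supported on eligible sets and $\|W^\circ\|_1\le d\rho$,
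$$\langle\nabla F(W_{t-1}),V_t\rangle\le\langle\nabla F(W_{t-1}),W^\circ\rangle+5d\rho\tau .$$
The bound on the second derivative, convexity and $\tau\le\rho$ give
$$F(W_t)-F(W^\circ)\le\Big(1-\frac1d\Big)\big(F(W_{t-1})-F(W^\circ)\big)+7\rho^2 .$$
This holds for every outcome in the good event, so it does not matter that $W^\circ$ depends on the whole run.

Iterating, and using $(1-1/d)^T\le1/d$ together with (7),
$$\mathrm{KL}(P\|Q_T)\le16r^2d\rho^2+\tfrac12d\rho^2+7d\rho^2\le24r^2d\rho^2 .$$
Pinsker's inequality and Theorem 4.3 yield
$$\mathrm{TV}(\widehat P,P)\le\frac1{4n}+4r\sqrt d\,\rho\le5r\sqrt d\,\rho\le C\Delta .\qquad∎$$

## C Proof of Corollary 4.2

We use two observations. A schedule remains a legal sequence of moves if a fixed set of extra nodes is held throughout, with some steps becoming idle. A schedule for $v$ also remains legal after restriction to the descendants of $v$.

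**(a)** To clear $v$, add its children, remove $v$, and then clear the children one at a time while holding those not yet treated. By induction, a graph of depth $j$ has
$$s\le kj+1,\qquad \ell\le(2k+1)^j .$$
So $\Lambda$ is polynomial when $j=O(\log d)$. The second claim follows from $K\le(k+1)^j$.

**(b)** The skeleton has at most $dk^{j-1}$ paths with $j$ nodes. Under a uniformly random ordering, each is increasing with probability $1/j!$. For $j=\lceil3\ln d/\ln\ln d\rceil$ and large $d$, some such path is increasing with probability at most $d(ek/j)^j\le1/d$. Otherwise the depth is $o(\log d)$, and (a) applies.

**(c)** We use the separator recursion of Lipton and Tarjan (1980). Consider an induced subgraph on $p$ nodes. Suppose that removing a set $S$ leaves components with at most $p/2$ nodes each.

To clear $v$, first add all of $S$, and then process $S\cup\{v\}$ in topological order. To process $u$, add its children and remove $u$. Then clear each child outside $S\cup\{v\}$ recursively within its component. Meanwhile hold the remaining children and the unprocessed nodes of $S\cup\{v\}$.

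Every node removed in this recursion is a descendant of $u$. Any child it has outside its component lies in $S$ and comes after $u$, so that child is still held. All moves are therefore legal, and
$$s(p)\le s(p/2)+|S|+k+1,\qquad\ell(p)\le(|S|+1)(2k+2)\,\ell(p/2).$$

For treewidth $w$ we can take $|S|\le w+1$. When $w$ is constant, this gives $s=O(\log d)$ and $\ell=\mathrm{poly}(d)$. For planar graphs we can take $|S|=O(\sqrt p)$, which gives $s=O(\sqrt d)$ and $\ell=2^{O(\log^2d)}$.

**(d)** Hopcroft, Paul and Valiant (1977) prove that any node of a $d$-node acyclic graph of bounded in-degree can be pebbled with $O(d/\log d)$ black pebbles. Apply this to the reversed graph and reverse time. We obtain schedules with $s=O(d/\log d)$. A shortest such schedule never repeats a set, so
$$\ell\le\sum_{j\le s}\binom dj=2^{O(d\log\log d/\log d)}.\qquad∎$$
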